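\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Dev}{\mathbb{D}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\HL}{\mathcal{H}_L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Sobolev Norm Learning Rates\\ for Conditional Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the learning rates of Talwai, Shameli and Simchi-Levi for conditional mean embeddings whose target operator is bounded on an interpolation space but need not be Hilbert--Schmidt. We append the approximation residual to a rescaled feature vector. The variance is then controlled by one sample covariance of bounded vectors and one average in a Hilbert space. Both are estimated directly from scalar convexity inequalities, without an operator Bernstein inequality. The argument also works under weaker assumptions than the original.
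\end{abstract}

\section{INTRODUCTION}
A conditional mean embedding (CME) represents the law of $Y$ given $X=x$ by an element of a reproducing kernel Hilbert space (RKHS), so that conditional expectations become inner products \citep{song2009}. It is estimated by kernel ridge regression with Hilbert-valued responses. Building on the scalar theory of \citet{fischer2020}, \citet{talwai2022} proved rates for this estimator when the target is only a bounded operator on an interpolation space of the input RKHS.

This weak source condition is the reason their proof is long. The error has to be measured in operator norm, and the random operators that appear are neither self-adjoint nor uniformly bounded. They therefore derive an operator Bernstein inequality from Lieb's concavity theorem, extend it to rectangular and uncentered operators, and verify four families of operator moment bounds. The logarithmic factor in that inequality calls for two-sided bounds on the effective dimension, and a second concentration result is imported to handle the inverse sample covariance.

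Later work has approached the problem from several sides. \citet{li2022,li2024} obtain optimal rates under a Hilbert--Schmidt source condition, which excludes targets that are merely bounded. \citet{kostic2023} allow such targets and bound the $L^2$ operator norm error for bounded kernels, by combining Minsker's operator Bernstein inequality with that of Pinelis and Sakhanenko. Their main bounds concern targets that are bounded on the RKHS itself, and an appendix discusses the extension to rougher ones. \citet{mourtada2022} avoid matrix concentration altogether, but treat the expected prediction error of scalar ridge regression.

In this paper, we reprove the theorem of \citet{talwai2022} from two observations. First, the noise can be measured in Hilbert--Schmidt norm at no cost, so the only unbounded term is an ordinary average of vectors. Second, the normalized approximation residual satisfies the same two bounds as a suitably rescaled feature vector. We can therefore join the two into one bounded vector, and it suffices to know its covariance to within the constant $1/4$. The normal equations then give the result. We prove every estimate that we use, including the two concentration bounds.

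Several ingredients have precedents. Our bias estimates are those of \citet{fischer2020} and \citet{talwai2022}, and noise is separated from approximation error as in \citet{hsu2014}. \citet{krieg2021} control the residual of noiseless least squares by covariance concentration. Bounding a product of two matrices through their joint column space is a standard device in sketching (\citealp{sarlos2006}; \citealp[Lemma 1]{cohen2016}). The two concentration bounds are known, and are credited in Appendix \ref{app:conc}. Our contribution is the reduction of the theorem to them.

\section{MODEL AND PRELIMINARIES}
\subsection{Problem Statement}
Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$, and let $\nu$ be the law of $X$. Let $\HK$ and $\HL$ be separable RKHSs on $\mathcal X$ and $\mathcal Y$ with measurable kernels $k$ and $l$, where $k$ is bounded. The target is $\mu_{Y|x}=\E[l(Y,\cdot)\mid X=x]$. As in the original theorem, we assume throughout that $\sup_x\|\mu_{Y|x}\|\le\tilde C$. Put $C_{XX}=\E[k(X,\cdot)\otimes k(X,\cdot)]$ and $C_{YX}=\E[l(Y,\cdot)\otimes k(X,\cdot)]$, and mark their sample versions by hats. For $\lambda>0$ the estimator is
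\[
\hat C_{Y|X}=\hat C_{YX}(\hat C_{XX}+\lambda)^{-1},\qquad \hat\mu_{Y|x}=\hat C_{Y|X}k(x,\cdot).
\]

\begin{remark}[Notation]
The operator $u\otimes v$ sends $f$ to $\langle v,f\rangle u$. For operators, $\|\cdot\|$ is the operator norm and $\preccurlyeq$ is the semidefinite order. For a function of $(X,Y)$, we write $\Eh$ for its sample average and $\E$ for its integral with the sample held fixed, and we set $\Dev=\Eh-\E$. Given $v_1,v_2,\ldots\in\HL$, we write $[v_j]$ for the operator from $\ell^2$ to $\HL$ whose $j$th column is $v_j$. Its norm may be infinite. Composing with a diagonal operator gives
\begin{equation}\label{eq:diag}
\|[t_jv_j]\|\le\sup_j|t_j|\cdot\|[v_j]\|.
\end{equation}
Proofs are collected in the appendices.
\end{remark}

\subsection{Mathematical Preliminaries}
Following \citet{talwai2022}, we take the inclusion $\HK\to L^2(\nu)$ to be injective. The spectral theorem then gives eigenpairs $C_{XX}e_j=\mu_je_j$, with $\mu_1\ge\mu_2\ge\dots>0$, such that $(e_j)$ is orthonormal in $L^2(\nu)$ and $(\mu_j^{1/2}e_j)$ is an orthonormal basis of $\HK$. The interpolation space $\HK^\beta$ is the Hilbert space with orthonormal basis $(\mu_j^{\beta/2}e_j)$. When it is an RKHS, its kernel is $k^\beta(x,\cdot)=\sum_j\mu_j^\beta e_j(x)e_j$. In particular, $k^1=k$.

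We work with the $\HL$-valued Fourier coefficients
\[
c_j=\E[e_j(X)\mu_{Y|X}],\qquad \hat c_j=\E[e_j(X)\hat\mu_{Y|X}]=\mu_j\hat C_{Y|X}e_j .
\]
The expansion of $k$ shows that $\hat\mu_{Y|x}=\sum_je_j(x)\hat c_j$ for every $x$.

\subsection{Conditional Embeddings on Interpolation Spaces}\label{sec:interp}
The CME on $\HK^\beta$ is the operator $C^\beta_{Y|X}:\HK^\beta\to\HL$ satisfying $C^\beta_{Y|X}k^\beta(x,\cdot)=\mu_{Y|x}$. Let $I_{\beta,\gamma}:\HK^\beta\to\HK^\gamma$ be the inclusion, which exists for $\gamma\le\beta$. \citet{talwai2022} measure the error by
\[
\|\hat C_{Y|X}-C_{Y|X}\|_\gamma=\|\hat C_{Y|X}I_{1,\gamma}^*-C^\beta_{Y|X}I_{\beta,\gamma}^*\|,
\]
which is defined for $\gamma\le\min\{1,\beta\}$. These objects have a simple form in coordinates.

\begin{lemma}\label{lem:coord}
Suppose that $C^\beta_{Y|X}$ is bounded and $\sum_j\mu_j^\beta<\infty$. Then $\mu_{Y|x}=\sum_je_j(x)c_j$, both pointwise and in $L^2(\nu;\HL)$. Moreover, $\|C^\beta_{Y|X}\|=\|[\mu_j^{-\beta/2}c_j]\|$, and for $0<\gamma\le\min\{1,\beta\}$,
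\begin{equation}\label{eq:norm}
\|\hat C_{Y|X}-C_{Y|X}\|_\gamma=\|[\mu_j^{-\gamma/2}(\hat c_j-c_j)]\|.
\end{equation}
\end{lemma}

From now on we use \eqref{eq:norm} as the definition of the error for every $\gamma\ge0$.

\subsection{Assumptions}
Write $\varepsilon=l(Y,\cdot)-\mu_{Y|X}$ for the noise. All constants below are positive.

\begin{assumption}\label{a:evd}
For some $p\in(0,1)$, we have $\mu_j\le Cj^{-1/p}$ for all $j$.
\end{assumption}
\begin{assumption}\label{a:emb}
For some $\alpha\in(p,1]$, we have $\sum_j\mu_j^\alpha e_j(x)^2\le A^2$ for $\nu$-almost every $x$.
\end{assumption}
\begin{assumption}\label{a:src}
We have $\mu_{Y|\cdot}=\sum_je_j(\cdot)c_j$ in $L^2(\nu;\HL)$, and $\|[\mu_j^{-\beta/2}c_j]\|\le B$ for some $\beta\in(0,2]$.
\end{assumption}
\begin{assumption}\label{a:mom}
For all integers $m\ge1$, we have $\E[\|\varepsilon\|^{2m}\mid X]\le\frac12(2m)!\,\sigma^2R^{2m-2}$ almost surely.
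\end{assumption}

At any $x$ where the bound in Assumption \ref{a:emb} holds, we may apply a bounded operator $[\mu_j^{-\alpha/2}v_j]$ to the vector $(\mu_j^{\alpha/2}e_j(x))_j$. This shows that $\sum_je_j(x)v_j$ converges, and that
\begin{equation}\label{eq:point}
\Big\|\sum_je_j(x)v_j\Big\|\le A\,\|[\mu_j^{-\alpha/2}v_j]\|.
\end{equation}

\subsubsection{Comparison of Assumptions}
The hypotheses of \citet{talwai2022} imply ours. Their first assumption also bounds $\mu_j$ from below. Their second says that the inclusion $\HK^\alpha\to L^\infty(\nu)$ has norm at most $A$, which gives ours on testing finite rational combinations of the basis vectors. Their third is $\|C^\beta_{Y|X}\|\le B$ with $p<\beta<2$, which gives ours by Lemma \ref{lem:coord}. Their fourth is
\[
\E[(\varepsilon\otimes\varepsilon)^m\mid X]\preccurlyeq\tfrac12(2m)!\,R^{2m-2}V
\]
for a fixed trace-class operator $V$, and ours is its trace, with $\sigma^2=\tr V$. Thus we do not need the lower eigenvalue bound, the condition $\beta>p$, or the operator $V$.

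\section{TECHNICAL CONTRIBUTIONS}
The following result contains the main theorem of \citet{talwai2022}. Put $\kappa=\max\{\alpha,\beta+p\}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:evd}--\ref{a:mom} hold, and take $\lambda=\lambda_n\asymp(\log^rn/n)^{1/\kappa}$ with $r>1$. There are constants $K$ and $n_0$, independent of $n$, $\delta$ and $\gamma$, with the following property. If $\delta\in(0,1/2)$ and
\begin{equation}\label{eq:large}
n\ge n_0,\qquad n\lambda_n^\alpha\ge1000A^2\log(\delta^{-1}),
\end{equation}
then with probability at least $1-2\delta$,
\begin{equation}\label{eq:rate}
\|\hat C_{Y|X}-C_{Y|X}\|_\gamma\le K\log(\delta^{-1})\Big(\frac{n}{\log^rn}\Big)^{-\frac{\beta-\gamma}{2\kappa}}
\end{equation}
simultaneously for all $0\le\gamma\le\min\{\beta,2-\alpha\}$.
\end{theorem}

\begin{remark}[Ranges of $n$ and $\gamma$]
The original statement displays no condition on $n$, and asks only that $0<\gamma<\beta$. Its proof, however, begins by taking $n$ so large that $n\lambda_n^\alpha\ge8\|k^\alpha\|_\infty^2\,g_{\lambda_n}\log(\delta^{-1})$, with a factor $g_{\lambda_n}\asymp\log n$. Condition \eqref{eq:large} is weaker for large $n$, and for each fixed $\delta$ it holds eventually. The original norm and proof also require $\gamma\le1$. Since $2-\alpha\ge1$, we cover every $\gamma$ for which that norm is defined. Appendix \ref{app:aux} shows that \eqref{eq:rate} becomes false if the condition linking $n$ and $\delta$ is deleted, or if $\gamma>2-\alpha$ is allowed.
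\end{remark}

Taking $\gamma=\alpha$ and $v_j=\hat c_j-c_j$ in \eqref{eq:point} recovers the uniform rate.

\begin{corollary}
If $\beta>\alpha$, then on the event of Theorem \ref{thm:main},
\[
\|\hat\mu_{Y|x}-\mu_{Y|x}\|\le AK\log(\delta^{-1})\Big(\frac{n}{\log^rn}\Big)^{-\frac{\beta-\alpha}{2(\beta+p)}}
\]
for $\nu$-almost every $x$. This holds for every $x$ when $\sup_xk^\alpha(x,x)\le A^2$ and Lemma \ref{lem:coord} applies.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}
Fix $\lambda\in(0,1]$ and define the shrinkage factors $s_j=\mu_j/(\mu_j+\lambda)$. Since $s_j\le\min\{1,\mu_j/\lambda\}$ and $1-s_j\le\min\{1,\lambda/\mu_j\}$, we have
\begin{equation}\label{eq:shrink}
s_j\le(\mu_j/\lambda)^\theta,\qquad 1-s_j\le(\lambda/\mu_j)^\theta\qquad(0\le\theta\le1).
\end{equation}
The population ridge solution is $\mu^\lambda_{Y|x}=C_{YX}(C_{XX}+\lambda)^{-1}k(x,\cdot)=\sum_je_j(x)s_jc_j$. Accordingly, we split the error into a bias and a variance:
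\begin{equation}\label{eq:split}
\|\hat C_{Y|X}-C_{Y|X}\|_\gamma\le\|[\mu_j^{-\gamma/2}(1-s_j)c_j]\|+\|[\mu_j^{-\gamma/2}(\hat c_j-s_jc_j)]\|.
\end{equation}

\subsubsection{Bounding the Bias}
Put $\bar B=B+\tilde C/A$. The rescaled feature vector and the normalized residual are
\[
h(x)=\big(s_j^{\alpha/2}e_j(x)\big)_{j\ge1}\in\ell^2,\qquad
w(x)=\frac{\mu_{Y|x}-\mu^\lambda_{Y|x}}{\bar B\lambda^{\beta/2}}\in\HL .
\]
We abbreviate $h=h(X)$ and $w=w(X)$. The next lemma bounds the bias and shows that $h$ and $w$ have the same size.

\begin{lemma}\label{lem:bias}
Let Assumptions \ref{a:evd}--\ref{a:src} hold, and put $\Lambda=A^2\lambda^{-\alpha}$ and $D=C^p\alpha/(\alpha-p)$. Then:
\begin{itemize}
\item[(a)] $\|[\mu_j^{-\gamma/2}(1-s_j)c_j]\|\le B\lambda^{(\beta-\gamma)/2}$ for $0\le\gamma\le\beta$;
\item[(b)] $\|w\|^2\le\Lambda$ almost surely, and $\E[w\otimes w]\preccurlyeq I$;
\item[(c)] $\|h\|^2\le\Lambda$ almost surely, $\E[h\otimes h]\preccurlyeq I$, and $\E\|h\|^2\le D\lambda^{-p}$.
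\end{itemize}
\end{lemma}

\subsubsection{Bounding the Variance}
The normal equations express the variance through three operators. Two of them, $\Dev[h\otimes h]$ and $\Dev[w\otimes h]$, are blocks of the covariance error of the joint vector $(h,w)$. The third is the noise average $\Eh[\varepsilon\otimes h]$. Estimating them gives the following bound.

\begin{theorem}\label{thm:var}
Let Assumptions \ref{a:evd}--\ref{a:mom} hold. Let $\lambda\in(0,1]$, $\delta\in(0,1/2)$ and $n\ge2$ satisfy
\[
n\ge\Lambda\max\{500\log(n/\delta),\,8R^2\}.
\]
Then with probability at least $1-2\delta$, for all $0\le\gamma\le2-\alpha$,
\[
\|[\mu_j^{-\gamma/2}(\hat c_j-s_jc_j)]\|\le\lambda^{-\gamma/2}\Big(\bar B\lambda^{\beta/2}+\frac{8\sigma^2D+2\log(2/\delta)}{\sqrt{n\lambda^p}}\Big).
\]
\end{theorem}

Theorem \ref{thm:main} follows because $(n\lambda_n^p)^{-1/2}\le\lambda_n^{\beta/2}$ for large $n$. The three results are proved in Appendix \ref{app:main}.

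\section{DISCUSSION}
The original argument needs a sharp tail bound for unbounded rectangular random operators. Here that task separates into two easier ones. The unbounded term lives in a Hilbert space, and the term that needs the operator norm is bounded, self-adjoint, and required only to constant accuracy.

As a result, $\log n$ appears only in the hypothesis of Theorem \ref{thm:var}. When $\beta+p>\alpha$, one may therefore take $\lambda=n^{-1/(\beta+p)}$ in \eqref{eq:split} and obtain the rate $n^{-(\beta-\gamma)/(2(\beta+p))}$ with no logarithm, as \citet{fischer2020} do for scalar responses. We have not addressed lower bounds, or whether the rate can be improved when $\beta+p\le\alpha$.

\appendix

\section{Proof for Section \ref{sec:interp}}
\begin{proof}[Proof of Lemma \ref{lem:coord}]
Applying $C^\beta_{Y|X}$ to the expansion of $k^\beta(x,\cdot)$ gives $\mu_{Y|x}=\sum_je_j(x)\,\mu_j^\beta C^\beta_{Y|X}e_j$. The $j$th coefficient has norm at most $\mu_j^{\beta/2}\|C^\beta_{Y|X}\|$. Hence the series also converges in $L^2(\nu;\HL)$, and $c_j=\mu_j^\beta C^\beta_{Y|X}e_j$.

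Comparing the inner products of $\HK^\beta$ and $\HK^\gamma$ gives $I^*_{\beta,\gamma}e_j=\mu_j^{\beta-\gamma}e_j$. So for any $\gamma\le\beta$, the operator $C^\beta_{Y|X}I^*_{\beta,\gamma}$ sends the basis vector $\mu_j^{\gamma/2}e_j$ to $\mu_j^{-\gamma/2}c_j$. The case $\gamma=\beta$ gives the formula for $\|C^\beta_{Y|X}\|$. Likewise, $\hat C_{Y|X}I^*_{1,\gamma}$ sends that basis vector to $\mu_j^{-\gamma/2}\hat c_j$, and \eqref{eq:norm} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma \ref{lem:bias}]
(a) By \eqref{eq:shrink}, $\mu_j^{(\beta-\gamma)/2}(1-s_j)\le\lambda^{(\beta-\gamma)/2}$. Apply \eqref{eq:diag} and Assumption \ref{a:src}.

(b) Let $b=\mu_{Y|X}-\mu^\lambda_{Y|X}=\sum_je_j(X)(1-s_j)c_j$. For $g\in\HL$, Parseval's identity and (a) with $\gamma=0$ give
\[
\E\langle b,g\rangle^2=\|[(1-s_j)c_j]^*g\|^2\le B^2\lambda^\beta\|g\|^2 .
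\]
Thus $\E[w\otimes w]\preccurlyeq I$. It remains to show that $\|b\|\le(AB+\tilde C)\lambda^{(\beta-\alpha)/2}$ almost surely. If $\beta\ge\alpha$, this follows from \eqref{eq:point} and (a) with $\gamma=\alpha$. If $\beta<\alpha$, then $\mu_j^{(\beta-\alpha)/2}s_j\le\lambda^{(\beta-\alpha)/2}$ by \eqref{eq:shrink}. So \eqref{eq:point} and \eqref{eq:diag} give $\|\mu^\lambda_{Y|X}\|\le AB\lambda^{(\beta-\alpha)/2}$, while $\|\mu_{Y|X}\|\le\tilde C\le\tilde C\lambda^{(\beta-\alpha)/2}$.

(c) Since $s_j\le\mu_j/\lambda$, Assumption \ref{a:emb} gives $\|h\|^2\le\Lambda$. By orthonormality, $\E[h\otimes h]=\diag(s_j^\alpha)\preccurlyeq I$. Finally, by Assumption \ref{a:evd},
\[
\E\|h\|^2=\sum_js_j^\alpha\le\int_0^\infty\min\{1,Ct^{-1/p}/\lambda\}^\alpha\,dt=D\lambda^{-p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
\emph{The error identity.} Let $\rho=l(Y,\cdot)-\hat\mu_{Y|X}$. Applying both sides of $\hat C_{Y|X}(\hat C_{XX}+\lambda)=\hat C_{YX}$ to $e_j$ gives $\Eh[e_j(X)\rho]=\lambda\hat c_j/\mu_j$. Also $\E[e_j(X)\rho]=c_j-\hat c_j$. Subtracting and multiplying by $s_j$, we get
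\[
\hat c_j-s_jc_j=s_j\,\Dev[e_j(X)\rho].
\]
Define $U=\Dev[\rho\otimes h]$, which is a bounded operator because $\rho$ and $h$ are square integrable. Its $j$th column is $u_j=s_j^{\alpha/2}\Dev[e_j(X)\rho]$, so
\begin{equation}\label{eq:cols}
\hat c_j-s_jc_j=s_j^{1-\alpha/2}u_j .
\end{equation}
Summing against $e_j(X)$ gives $\hat\mu_{Y|X}-\mu^\lambda_{Y|X}=UJh$, where $J=\diag(s_j^{1-\alpha})$ has norm at most $1$. Therefore $\rho=\varepsilon+\bar B\lambda^{\beta/2}w-UJh$. Substituting this into the definition of $U$, and using $\E[\varepsilon\mid X]=0$, we obtain
\begin{equation}\label{eq:key}
U=\Eh[\varepsilon\otimes h]+\bar B\lambda^{\beta/2}\,\Dev[w\otimes h]-UJ\,\Dev[h\otimes h].
\end{equation}

\emph{The two covariance terms.} Let $z=(h,w)/\sqrt2\in\ell^2\oplus\HL$. Lemma \ref{lem:bias} gives $\|z\|^2\le\Lambda$. It also gives $\E[z\otimes z]\preccurlyeq I$, since $\langle z,(f,g)\rangle^2\le\langle h,f\rangle^2+\langle w,g\rangle^2$. By Lemma \ref{lem:cov}, $\|\Dev[z\otimes z]\|\le1/4$ with probability at least $1-\delta$. The operators $\Dev[w\otimes h]$ and $\Dev[h\otimes h]$ are blocks of $2\Dev[z\otimes z]$, so on this event both have norm at most $1/2$. Taking norms in \eqref{eq:key} and moving $\|U\|/2$ to the left gives
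\begin{equation}\label{eq:U}
\|U\|\le\bar B\lambda^{\beta/2}+2\|\Eh[\varepsilon\otimes h]\|_{\mathrm{HS}}.
\end{equation}

\emph{The noise term.} Put $t=\sqrt{\lambda^p/n}$, and regard $\xi=t\,\varepsilon\otimes h$ as a centered vector in the Hilbert space of Hilbert--Schmidt operators. Its norm is $t\|\varepsilon\|\|h\|$. We have $4t^2R^2\|h\|^2\le4R^2\Lambda/n\le1/2$. Expanding $\cosh$ and using Assumption \ref{a:mom} and Lemma \ref{lem:bias}(c),
\[
\E\cosh(2\|\xi\|_{\mathrm{HS}})\le1+2\sigma^2t^2\,\E\Big[\|h\|^2\sum_{m\ge1}(4t^2R^2\|h\|^2)^{m-1}\Big]\le1+\frac{4\sigma^2D}{n}.
\]
By Lemma \ref{lem:cosh} and $e^x\le2\cosh x$, the random variable $\exp(nt\|\Eh[\varepsilon\otimes h]\|_{\mathrm{HS}})$ has mean at most $2e^{4\sigma^2D}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
\|\Eh[\varepsilon\otimes h]\|_{\mathrm{HS}}\le\frac{4\sigma^2D+\log(2/\delta)}{\sqrt{n\lambda^p}}.
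\end{equation}

\emph{Conclusion.} For $0\le\gamma\le2-\alpha$ we have $s_j^{1-\alpha/2}\le s_j^{\gamma/2}\le(\mu_j/\lambda)^{\gamma/2}$. So \eqref{eq:cols} and \eqref{eq:diag} give $\|[\mu_j^{-\gamma/2}(\hat c_j-s_jc_j)]\|\le\lambda^{-\gamma/2}\|U\|$. Now combine \eqref{eq:U} and \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $n\lambda_n^\kappa\asymp\log^rn$ with $r>1$. Hence there is $n_0\ge2$ such that, for $n\ge n_0$,
\[
\lambda_n\le1,\qquad n\lambda_n^\kappa\ge\max\{1,\,8A^2R^2,\,1000A^2\log n\}.
\]
Since $\kappa\ge\alpha$, these inequalities and \eqref{eq:large} give the hypothesis of Theorem \ref{thm:var}. Since $\kappa\ge\beta+p$, they also give $(n\lambda_n^p)^{-1/2}\le\lambda_n^{\beta/2}$. By \eqref{eq:split}, Lemma \ref{lem:bias}(a) and Theorem \ref{thm:var}, with probability at least $1-2\delta$,
\[
\|\hat C_{Y|X}-C_{Y|X}\|_\gamma\le\big(B+\bar B+8\sigma^2D+2\log(2/\delta)\big)\lambda_n^{(\beta-\gamma)/2}
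\]
for all $\gamma$ in the stated range. This is \eqref{eq:rate}, because $\log(\delta^{-1})\ge\log2$ and $0\le(\beta-\gamma)/2\le1$.
\end{proof}

\section{Concentration Bounds}\label{app:conc}
In this appendix, $\E$ is the expectation over all random variables. The first lemma is a form of the inequality of \citet{rudelson1999}. A Hilbert space version with better constants is Theorem 1.1 of \citet{moeller2021}. Our proof applies the exchangeable-pair method of \citet[Lemmas 2.4 and 3.4]{mackey2014} to trace moments.

\begin{lemma}\label{lem:cov}
Let $z_1,\dots,z_n$ be i.i.d.\ vectors in a separable Hilbert space, with $\|z_1\|^2\le\Lambda$ almost surely and $\Sigma=\E[z_1\otimes z_1]\preccurlyeq I$. Let $\Delta=\frac1n\sum_iz_i\otimes z_i-\Sigma$. If $n\ge2$, $\delta\in(0,1/2)$ and $n\ge500\Lambda\log(n/\delta)$, then $\|\Delta\|\le1/4$ with probability at least $1-\delta$.
\end{lemma}

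\begin{proof}
Let $m\ge3$ be odd. For real $a,b$, convexity of $x^{m-1}$ gives
\[
(a-b)(a^m-b^m)=m(a-b)^2\int_0^1(ta+(1-t)b)^{m-1}dt\le\tfrac m2(a-b)^2(a^{m-1}+b^{m-1}).
\]
Let $S,T$ be self-adjoint trace-class operators, with orthonormal eigenbases $(f_i),(g_j)$ and eigenvalues $(a_i),(b_j)$. Apply the last inequality to $(a_i,b_j)$, multiply by $\langle f_i,g_j\rangle^2$, and sum over $i,j$. Since $\langle f_i,(S-T)g_j\rangle=(a_i-b_j)\langle f_i,g_j\rangle$, and similarly for $S^m-T^m$, the result is
\begin{equation}\label{eq:trace}
\tr[(S-T)(S^m-T^m)]\le\tfrac m2\tr[(S-T)^2(S^{m-1}+T^{m-1})].
\end{equation}

Let $z_0$ be a further independent copy, and put $P_i=z_i\otimes z_i$ and $\Delta'=\Delta-(P_1-P_0)/n$. Swapping $z_0$ and $z_1$ swaps $\Delta$ and $\Delta'$. The moments $M_j=\E\tr\Delta^j$, $j\ge1$, are finite because $\Delta$ has trace norm at most $2\Lambda$. We have
\begin{align*}
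M_{m+1}&=\E\tr[(P_1-P_0)\Delta^m]=\tfrac12\E\tr[(P_1-P_0)(\Delta^m-(\Delta')^m)]\\
&\le\frac m{2n}\E\tr[(P_1-P_0)^2\Delta^{m-1}]\\
&\le\frac{m\Lambda}n\E\tr[(P_1+P_0)\Delta^{m-1}]=\frac{m\Lambda}n\E\tr[(\Delta+2\Sigma)\Delta^{m-1}]\\
&\le\frac{m\Lambda}{2n}(M_{m+1}+5M_{m-1}).
\end{align*}
The first and last equalities hold because, against a function of $\Delta$, we may replace $P_0$ by $\Sigma$ (by independence) and $P_1$ by $\Delta+\Sigma$ (by symmetry in $z_1,\dots,z_n$). The other equality uses the swap. The first inequality is \eqref{eq:trace} followed by the swap. The remaining two use $\Delta^{m-1}\succcurlyeq0$, together with
\[
(P_1-P_0)^2\preccurlyeq2P_1^2+2P_0^2\preccurlyeq2\Lambda(P_1+P_0)
\qquad\text{and}\qquad
\Delta+2\Sigma\preccurlyeq\tfrac12(\Delta^2+5I).
\]

Take $q=\lceil\log(n/\delta)\rceil\le2\log(n/\delta)$, so that $q\Lambda/n\le1/250$. For odd $m$ with $3\le m<2q$, the recursion gives $M_{m+1}\le\frac5{249}M_{m-1}\le\frac1{49}M_{m-1}$. By independence, $M_2\le\Lambda^2/n\le n/49$. Hence $M_{2q}\le49^{-q}n$, and Markov's inequality gives
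\[
\mathbb P(\|\Delta\|>1/4)\le16^qM_{2q}\le ne^{-q}\le\delta.\qedhere
\]
\end{proof}

The second lemma is a symmetrized form of an inequality of \citet{pinelis1986}.

\begin{lemma}\label{lem:cosh}
If $\xi_1,\dots,\xi_n$ are i.i.d.\ centered vectors in a separable Hilbert space, then
\[
\E\cosh\|\xi_1+\dots+\xi_n\|\le\big(\E\cosh(2\|\xi_1\|)\big)^n .
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. The two numbers $\|a\pm v\|^2$ lie between the two numbers $(\|a\|\pm\|v\|)^2$ and have the same mean. Hence
\[
\cosh\|a+v\|+\cosh\|a-v\|\le\cosh(\|a\|+\|v\|)+\cosh(\|a\|-\|v\|)=2\cosh\|a\|\cosh\|v\|.
\]
Let $\xi_0$ be a further independent copy, so that $\xi_1-\xi_0$ is symmetric. For fixed $a$, Jensen's inequality, the last display, and convexity of $\cosh$ give in turn
\[
\E\cosh\|a+\xi_1\|\le\E\cosh\|a+\xi_1-\xi_0\|\le\cosh\|a\|\;\E\cosh\|\xi_1-\xi_0\|\le\cosh\|a\|\;\E\cosh(2\|\xi_1\|).
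\]
Apply this to one summand at a time, conditionally on the others.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
This appendix is not used in the proof. It justifies the ranges of $n$ and $\gamma$ in Theorem \ref{thm:main}.

\begin{lemma}
Even under the hypotheses of \citet{talwai2022}, Theorem \ref{thm:main} becomes false if (i) the second condition in \eqref{eq:large} is deleted, or (ii) a value $\gamma\in(2-\alpha,\beta)$ is allowed.
\end{lemma}

\begin{proof}
Fix $0<p<\alpha\le1$ and let $\mathcal X=[0,1]\cup\{2,3,\dots\}$. Let $\nu$ have density $1/2$ on $[0,1]$ and atoms $\nu\{j\}=aj^{-\alpha/p}$, $j\ge2$, of total mass $1/2$. Set $k(x,x')=xx'$ on $[0,1]^2$, $k(j,j)=j^{-(1-\alpha)/p}$ for $j\ge2$, and $k=0$ elsewhere. The eigenfunctions are $\sqrt6\,x\mathbf 1_{[0,1]}$, with eigenvalue $1/6$, and $\nu\{j\}^{-1/2}\mathbf 1_{\{j\}}$, with eigenvalue $aj^{-1/p}$. So $\mu_j\asymp j^{-1/p}$, and $\alpha$ is the smallest exponent for which $k^\alpha$ is bounded.

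Let $Y$ be a uniform sign independent of $X$, and let $l(y,y')=yy'$, so that $\HL\cong\mathbb R$. Then $\mu_{Y|x}=0$, and the original hypotheses hold for every $\beta\in(p,2)$, with $V=R=1$. Below, $n$ is large.

(i) Take $p=1/10$ and $\alpha=\beta=1/5$, so that $\kappa=3/10$. The event that $x_i\in[\sqrt{\lambda_n},2\sqrt{\lambda_n}]$ and $y_i=1$ for all $i$ has probability $(\sqrt{\lambda_n}/4)^n$. Call this probability $3\delta$. Then $\log(\delta^{-1})=O(n\log n)$. On the event, $\hat\mu_{Y|x}$ is linear on $[0,1]$ with slope
\[
\frac{\Eh X}{\Eh X^2+\lambda_n}\ge\frac1{5\sqrt{\lambda_n}}\asymp\Big(\frac n{\log^rn}\Big)^{5/3}.
\]
The error \eqref{eq:norm} is at least this slope divided by $\sqrt6$, which contradicts \eqref{eq:rate}.

(ii) Let $j=n^N$ for a fixed positive integer $N$. The event that the atom $j$ is sampled exactly once has probability $n\nu\{j\}(1-\nu\{j\})^{n-1}\sim an^{1-N\alpha/p}$. Call this probability $3\delta$. Then $\log(\delta^{-1})=O(\log n)$, so \eqref{eq:large} holds and the right side of \eqref{eq:rate} tends to zero. On the event,
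\[
|\hat\mu_{Y|j}|=\frac{k(j,j)}{k(j,j)+n\lambda_n}\ge\frac{k(j,j)}{2n}.
\]
So the error \eqref{eq:norm} is at least
\[
(aj^{-1/p})^{-\gamma/2}\,\nu\{j\}^{1/2}\,\frac{k(j,j)}{2n}\asymp n^{N(\gamma+\alpha-2)/(2p)-1},
\]
which tends to infinity if $N$ is chosen large enough.
\end{proof}

\end{document}
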